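# Estimating Omissions from Searches by Bayes's Postulate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayes justified his prior for a probability by noting that it makes every possible number of successes equally likely. We ask whether a mark-recapture search has a prior that makes every possible number of distinct finds equally likely. For two searchers, the answer is a prior that Webster and Kemp (2013) introduced to make their moments exact. We prove that such a prior exists for any three searchers, and for any number of searchers when one of them makes at least a third of the finds. It gives the moments of the number of missed items as ratios of integers. Shifting it by one item makes Chapman's 1951 estimate, and Pathak's extension of it, exactly a posterior mean whenever the estimate is nonzero. For two or three searchers these estimates are therefore admissible under squared error, whether the searches are for a predetermined number of items or for all of them. By contrast, Webster and Kemp's estimate is admissible only if its value for searches with no overlap exceeds Chapman's by a logarithmic factor.

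## 1 Introduction

Two people search independently for the same $N$ items. They find $N_A$ and $N_B$ of them, with $N_{AB}$ in common and $N_f=N_A+N_B-N_{AB}$ in all. Write $X_A=N_A-N_{AB}$ and $X_B=N_B-N_{AB}$. The standard estimate of the number missed, $X=N-N_f$, is that of Chapman (1951),

$$\frac{X_AX_B}{N_{AB}+1}.\tag{1}$$

Webster and Kemp (2013) calculated posterior moments of $X$ exactly. They obtained (1) as a most probable value, found it smaller than their posterior means, and advised against it. For a search for every item they recommended

$$\frac{(X_A+1)(X_B+1)}{N_{AB}}.\tag{2}$$

This is the exact mean for a prior proportional to $(N+1)/(N+2)$, chosen because it is nearly flat and allows the sums to be evaluated.

Posteriors of the same generalized Waring form appear in Roberts (1967), García-Pelayo (2006), and Rivest and Yauck (2023). The last paper also obtains (1) as a mode. It observes that the calculation does not carry over to three or more independent searches, for which it suggests simulation. On the frequentist side, Pathak (1964) extended (1) to any number of searches, as the best unbiased estimate when $N$ is at most the sum of the numbers found (see also Berg 1974). Sengupta (2010) considered three schemes that allow unbiased estimation of $N$, and showed that in each the best unbiased estimate is inadmissible. We know of no earlier decision on the admissibility of Chapman's or Pathak's estimate.

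Our starting point is a property of Webster and Kemp's prior. Once $N_A$ and $N_B$ are known, it makes all possible values of the overlap equally likely. This is Bayes's postulate in its original form, as a statement about what will be observed (Stigler 1982). It suggests the question studied here: *can the postulate be satisfied when there are more than two searchers, and what estimates does it give?*

Section 2 turns the question into a moment problem. Section 3 solves it for up to three searchers, and for more under a condition on the numbers found, and derives the consequences for (1) and (2). Section 4 treats searches for every item, and Section 5 concludes. The longer proofs are in the appendices.

## 2 Bayesian formulation

### 2.1 The likelihood

Until Section 4, searchers $1,\dots,k$ find predetermined numbers of items $N_1\ge\dots\ge N_k\ge1$, with $k\ge2$. Their sets of finds are independent and uniformly distributed. For two searchers we write $N_A=N_1$ and $N_B=N_2$. Put

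$$Y=N-N_1,\qquad J=N_f-N_1,\qquad d=N_2+\dots+N_k,$$

where $N_f$ is the number of different items found. The first searcher misses $Y$ items, the others recover $J\le d$ of these, and $X=Y-J$.

Let $(y)_j=y(y-1)\cdots(y-j+1)$, and define $s_0,\dots,s_d$ by

$$g(y)=\prod_{l=2}^k(y+N_1)_{N_l}=\sum_{j=0}^d s_j\,(y)_j.\tag{3}$$

The polynomial $g$ is a product of $d$ factors $y+a$ with $1\le a\le N_1$. Multiplying by one such factor changes the coefficients by

$$s_j\ \longmapsto\ (j+a)s_j+s_{j-1}.\tag{4}$$

Hence the $s_j$ are positive integers, with $s_d=1$. We set $s_{-1}=0$.

Given $Y=y$, searchers $2,\dots,k$ can list their finds in $g(y)$ equally likely ways. The number of these that use exactly $j$ new items is $(y)_j$ times a number independent of $y$, which by (3) is $s_j$. This gives the likelihood of Darroch (1958),

$$P(J=j\mid Y=y)=\frac{s_j\,(y)_j}{g(y)}.\tag{5}$$

The full data are the numbers of items found by each subset of the searchers. Given $J$, their distribution does not involve $N$.

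Pathak's estimate of $X$ is

$$\hat X_j=\frac{s_{j-1}}{s_j}.\tag{6}$$

By (5) its bias is $-(y)_{d+1}/g(y)$, which vanishes for $y\le d$. For two searchers $s_j=\binom{N_2}{j}(N_1)_{N_2-j}$, and (6) is Chapman's estimate (1).

### 2.2 The postulate

Write a prior for $Y$ as $g(y)w(y)/(d+1)$. By (5), it gives each value of $J$ probability $1/(d+1)$ exactly when

$$\sum_{y=0}^\infty (y)_j\,w(y)=\frac1{s_j},\qquad j=0,\dots,d.\tag{7}$$

These equations are triangular, so they always have a real solution. The difficulty is to find one with $w\ge0$.

## 3 Results

Results 1 to 3 assume that

$$N_2+\dots+N_k\le 2N_1.\tag{8}$$

This always holds for two or three searchers.

### 3.1 The prior and its moments

Angled brackets denote posterior expectations given $J=j$.

**Result 1.** *Under (8), there is a proper prior, positive for every $N\ge N_1$, that makes all $d+1$ values of $N_f$ equally likely. For every prior that does so,*

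$$\langle (X)_m\rangle=\frac{s_j}{s_{j+m}}\qquad(j+m\le d).\tag{9}$$

*In particular $\langle X\rangle=\hat X_{j+1}$ for $j<d$, and the variance is $\sigma^2=\hat X_{j+1}(\hat X_{j+2}-\hat X_{j+1}+1)$ for $j<d-1$.*

To construct the prior we extend $1/s_j$ to complex $j$. Let $b=N_1-N_2+1$. Appendix A constructs a real polynomial $Q$, of degree less than $d$ and with positive leading coefficient, such that

$$s_j=\frac{Q(j)}{j!\,\Gamma(j+b)\,(d-j)!},\qquad j=0,\dots,d.\tag{10}$$

It also proves that all zeros of $Q$ lie in the half-plane

$$\operatorname{Re}z<x_*=\frac{d-1}{2}-N_1.\tag{11}$$

Condition (8) says that $x_*\le-\tfrac12$. The function

$$\mu(z)=\frac{\Gamma(z+1)\Gamma(z+b)\Gamma(d+1-z)}{Q(z)}$$

is therefore analytic for $-\tfrac12\le\operatorname{Re}z<d+1$. It decays exponentially as $|\operatorname{Im}z|\to\infty$, and $\mu(j)=1/s_j$. Define

$$w(y)=\frac1{2\pi i\,y!}\int_{-1/2-i\infty}^{-1/2+i\infty}\Gamma(y-z)\,\mu(z)\,dz.\tag{12}$$

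Appendix B proves that $w(y)>0$ for every integer $y\ge0$.

To check (7), use the identity

$$\sum_{y=j}^U\frac{\Gamma(y-z)}{(y-j)!}=\frac{\Gamma(U+1-z)}{(j-z)\,(U-j)!},$$

which follows by induction on $U$. Insert it in (12), and move the line of integration to $\operatorname{Re}z=j+\tfrac12$. The only pole crossed is at $z=j$, and it contributes $\mu(j)$. The remaining integral is bounded by a constant times $\Gamma(U-j+\tfrac12)/(U-j)!$, which tends to zero as $U\to\infty$. This proves (7). By (3), $\sum_y g(y)w(y)=d+1$, so the prior is normalised.

For any nonnegative solution of (7), the posterior is proportional to $(y)_jw(y)$. Since $(y)_j(y-j)_m=(y)_{j+m}$, equation (9) follows. This completes the proof of Result 1.

For two searchers $Q=N_1!\,N_2!$, and Barnes's first lemma evaluates (12). The prior becomes

$$P(N\mid N_A,N_B)=\frac{N_A+1}{(N+1)(N+2)},\qquad N\ge N_A.$$

Up to normalisation this is Webster and Kemp's prior, multiplied by their factor $P(N_A\mid N)P(N_B\mid N)=1/(N+1)^2$. Equation (9) then gives (2) and their formula for the variance.

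### 3.2 Comparison with Chapman's estimate

The mean in Result 1 is Pathak's estimate evaluated at one more distinct find than was observed. Shifting the prior removes this difference.

**Result 2.** *Under (8), the prior proportional to $g(y)w(y-1)/y$ on $y\ge1$ is proper and has a finite mean. For $j\ge1$ it gives*

$$\langle (X)_m\rangle=\frac{s_{j-1}}{s_{j+m-1}}\qquad(j+m\le d+1).\tag{13}$$

*In particular, the posterior mean is exactly $\hat X_j$ for $j=1,\dots,d$.*

The sum $\sum_{y\ge1}g(y)w(y-1)$ is finite by (7), because $g$ has degree $d$. This gives the first statement. The posterior is proportional to $(y-1)_{j-1}w(y-1)$, so (13) also follows from (7). The remaining value, $\hat X_0=0$, is the posterior mean for a point mass at $Y=0$.

For two searchers this prior is

$$P(N\mid N_A,N_B)\propto\frac1{(N-N_A)(N-N_B)(N+1)},\qquad N>N_A.$$

When $X_B\ge1$, Chapman's estimate is its posterior mean. If also $N_{AB}\ge1$, the posterior variance is

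$$\sigma^2=\frac{X_AX_B(N_A+1)(N_B+1)}{(N_{AB}+1)^2\,N_{AB}}.\tag{14}$$

This is the variance estimate of Seber (1970), with $N_{AB}$ in place of $N_{AB}+2$.

An estimate is *admissible* if no other function of the data has a mean squared error that is never larger and is sometimes smaller. It makes no difference whether we estimate $X$ or $N$.

**Result 3.** *Under (8), the estimate $\hat X_J$ is admissible on $N\ge N_1$.*

We use the stepwise Bayes argument (Hsuan 1979; Brown 1981). By the Rao–Blackwell theorem, it suffices to consider competitors $\hat X_J+h_J$. The excess mean squared error of such a competitor is

$$\Delta(y)=\sum_{j=0}^d\frac{s_j(y)_j}{g(y)}\left\{h_j^2-2h_j\,(y-j-\hat X_j)\right\}.\tag{15}$$

Suppose $\Delta(y)\le0$ for every $y\ge0$. Since $\Delta(0)=h_0^2$, we have $h_0=0$. Now average (15) over the prior of Result 2, which is allowed because its mean is finite. The terms linear in $h$ vanish, leaving $\sum_{j\ge1}P(J=j)h_j^2\le0$. Each of these probabilities is positive. We have shown that

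$$\Delta(y)\le0\ \text{ for all }y\ge0\quad\Longrightarrow\quad h\equiv0,\tag{16}$$

which proves Result 3.

### 3.3 Searches with no overlap

Estimate (2) is infinite when $N_{AB}=0$, so some finite value must be substituted there. Whether the resulting estimate is admissible depends on the value chosen. Let $H_n=1+\tfrac12+\dots+\tfrac1n$.

**Result 4.** *For two searchers, let $n=\lceil N_B/2\rceil$. Use (2) when $N_{AB}\ge1$, and use $\lambda(N_A+1)(N_B+1)$ when $N_{AB}=0$. This estimate is admissible if $\lambda\ge H_{n+1}$, and inadmissible if $\lambda\le H_n-2\log2$.*

Appendix C gives the proof. The critical value of $\lambda$ is thus $\log N_B+O(1)$. The obvious substitute is Chapman's value $N_AN_B$. It has $\lambda<1$, and so makes the estimate inadmissible whenever $N_B\ge11$.

### 3.4 Examples

Table 1 shows three searchers who find 5, 4 and 3 items. Seven applications of (4) give all the $s_j$, and the integral (12) never needs to be evaluated. Here $Q$ is a multiple of $z^3+72z^2+827z+2100$.

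| $N_f$ | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|
| $s_j$ | 7200 | 36000 | 48600 | 26280 | 6624 | 816 | 47 | 1 |
| $\langle X\rangle$ | 0.20 | 0.74 | 1.85 | 3.97 | 8.12 | 17.36 | 47 | – |
| $\sigma$ | 0.56 | 1.25 | 2.40 | 4.52 | 9.12 | 23.06 | – | – |
| $\hat X_j$ | 0 | 0.20 | 0.74 | 1.85 | 3.97 | 8.12 | 17.36 | 47 |

**Table 1:** The moments from Result 1, and Pathak's estimate. A dash marks a moment outside the range of (9).

For two searchers, consider the lists in Table 1 of Webster and Kemp (2013). The male lists have $(N_A,N_B,N_{AB})=(323,101,3)$. Chapman's estimate of $N$ is 8261, and (14) gives $\sigma=4647$, compared with Seber's 3599. The female lists have $(21,19,1)$, for which Webster and Kemp's standard deviation is undefined. Chapman's estimate is 219, and (14) gives $\sigma=199$, compared with Seber's 115.

### 3.5 Limitations

For four or more searchers who violate (8), we have neither a proof nor a counterexample for Results 1 to 3. Equation (11) still holds, but it no longer keeps the zeros of $Q$ to the left of the contour in (12).

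The postulate determines the moments (9), but not the whole posterior. Our priors may depend on the totals $N_1,\dots,N_k$, although not on the overlaps. All the results assume that the searches are independent and that the items are equally easy to find.

## 4 Other search procedures

Now let some or all of the searchers look for every item. Such a searcher finds each item independently, with an unknown probability $p_l\in(0,1)$. Given the totals, the model is that of Section 2. We calculate (6) from the observed totals, after sorting them and discarding zeros. If fewer than two totals are positive, the estimate is zero.

**Result 5.** *For two or three searchers, $\hat X$ is admissible for every combination of the two search procedures.*

The totals and $N_f$ are sufficient, so a competitor may be written $\hat X+h(\mathbf n,J)$. Here $\mathbf n=(n_l)$ lists the totals of those who search for every item, in a fixed order. Let $\Delta_{\mathbf n}(N)$ be the conditional excess error (15), and let $o_l=p_l/(1-p_l)$. Up to a positive factor, the unconditional excess error is

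$$\sum_{\mathbf n}\Delta_{\mathbf n}(N)\prod_l\binom N{n_l}o_l^{\,n_l}.\tag{17}$$

Suppose that (17) is never positive and that $h\not\equiv0$. Let $\mathbf n^*$ be the lexicographically first vector for which $h(\mathbf n^*,\cdot)\not\equiv0$.

Fix any $N$ compatible with $\mathbf n^*$, and put $o_l=\varepsilon^{(N+1)^{k-l}}$. The powers of $\varepsilon$ in (17) are then ordered lexicographically in $\mathbf n$. Letting $\varepsilon\to0$ shows that $\Delta_{\mathbf n^*}(N)\le0$. This holds for every such $N$, so (16) gives $h(\mathbf n^*,\cdot)\equiv0$, a contradiction. (When $d=0$, (16) follows from $\Delta(0)=h_0^2$ alone.) This proves Result 5.

Equation (17) also transfers inadmissibility, because an improvement for one set of totals can be used while leaving the estimate unchanged for all others. The negative half of Result 4 therefore applies to searches for every item as soon as its inequality holds for one pair $(N_A,N_B)$.

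## 5 Conclusions

The prior behind (2) is the two-searcher case of Bayes's postulate. The postulate can also be satisfied for any three searchers, and for more under (8). It gives the exact moments (9), which require only the recurrence (4).

A shift of the same prior shows that Chapman's and Pathak's estimates are posterior means. For two or three searchers, neither can be uniformly improved in mean squared error under either search procedure. Choosing between (1) and (2) is thus a choice between two priors, except that (2) also needs a sufficiently large value when there is no overlap. Whether (8) can be removed remains open.

## Appendix A: The zeros of $Q$

Start with the factors of $g$ that belong to searcher 2. Multiply in the remaining factors $y+a$ one at a time, in decreasing order of $a$. We construct a polynomial $Q_m$ that satisfies (10) at the stage where the product has degree $m$, with $m$ in place of $d$. We claim that $Q_m$ has degree $m-N_2$, a positive leading coefficient, and all its zeros to the left of the line

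$$\operatorname{Re}z=x_m=\frac{m-1}2-N_1.$$

Then $Q=Q_d$ satisfies (10) and (11).

For $m=N_2$, the formula for $s_j$ following (6) gives $Q_m=N_1!\,N_2!$, and the claim holds. If the next factor is $y+a$, then (4) gives $Q_m=F+G$, where

$$F(z)=(z+a)(m-z)\,Q_{m-1}(z),\qquad G(z)=z(z+b-1)\,Q_{m-1}(z-1).$$

This is also valid at the end points $j=0$ and $j=m$, where $G$ and $F$ respectively vanish.

The values of $a$ start at $N_1$, fall by at most one at each step, and are never below $b$. Hence $a\ge N_1-(m-N_2-1)$, and

$$b\le a\le N_1,\qquad 2x_m+a+b-1\ge0.\tag{18}$$

Let $Q_{m-1}$ have degree $e=m-1-N_2$ and leading coefficient $q>0$. The terms in $z^{e+2}$ cancel in $F+G$. The coefficient of $z^{e+1}$ is

$$q\,(m-a+b-1-e)=q\,(N_1+1-a)>0.$$

This establishes the degree and the leading coefficient.

To locate the zeros we compare $F$ and $G$ on a vertical line, an idea used for other difference operators by Pólya (1926) and Rodriguez-Villegas (2002). On $\operatorname{Re}z=x_m$ there are three inequalities.

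1. Every zero $\zeta$ of $Q_{m-1}$ has $\operatorname{Re}(z-\zeta)>\tfrac12$, so $|Q_{m-1}(z-1)|\le|Q_{m-1}(z)|$.
2. By (18), $|z+a|^2-|z+b-1|^2=(a-b+1)(2x_m+a+b-1)\ge0$.
3. We have $|m-z|^2-|z|^2=m(2N_1+1)>0$.

Equation (18) also gives $x_m+a>0$. So $F$ has no zero on the line, and its only zero to the right is $z=m$. It follows that $|G|<|F|$ on the line, and $F+tG$ has no zero there for $0\le t\le1$.

For $t<1$, the polynomial $F+tG$ has degree $e+2$ and leading coefficient $-(1-t)q$. By continuity it has exactly one zero to the right of the line. Take any real $R>x_m$ with $Q_m(R)>0$. For $t$ close to 1, $F+tG$ is positive at $R$ and negative near $+\infty$, so that zero is real and exceeds $R$. Since $R$ can be arbitrarily large, the zero tends to infinity as $t\to1$. By Hurwitz's theorem, $Q_m$ has no zero to the right of the line. This completes the induction.

## Appendix B: Positivity of the prior

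Fix an integer $y\ge0$, and let $\Psi(z)=\Gamma(y-z)\mu(z)$. We move the contour in (12) to a path of steepest descent, on which $\Psi$ is exactly real and positive.

Write $z=x+i\eta$, and put

$$D=\{x>x_*,\ \eta>0\},\qquad I=\big(\max(x_*,-1),\ \min(y,d+1)\big).$$

By (11), $\Psi$ is analytic and nonzero on the closure of $D$, apart from poles on the real axis. It is positive on $I$. Let $L=\log\Psi$ be the branch that is real on $I$, and let $v=\operatorname{Im}L$.

**The phase near the boundary.** For fixed $\eta>0$, let $\theta(x)=\operatorname{Im}\log\Gamma(x+i\eta)$. This is strictly increasing, since $\theta'(x)=\sum_{n\ge0}\eta/|x+n+i\eta|^2$. We have

$$v=[\theta(x+1)-\theta(y-x)]+[\theta(x+b)-\theta(d+1-x)]-\sum_\zeta\arg(z-\zeta),\tag{19}$$

where $\zeta$ runs over the zeros of $Q$. Each argument lies in $(-\pi/2,\pi/2)$. Their sum is nonnegative, as is seen by pairing conjugate zeros. Three facts follow.

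(a) *On $x=x_*$ with $\eta>0$, we have $v<0$.* The first bracket in (19) is at most zero because $x_*\le-\tfrac12$. The second is negative because $2x_*+b<d+1$.

(b) *On the real boundary, away from the poles, $v$ is a positive multiple of $\pi$ to the right of $I$ and a negative multiple to its left.* Indeed, as $\eta\downarrow0$, $\theta(x)$ tends to $0$ for $x>0$, and to $-\pi\lceil-x\rceil$ for non-integer $x<0$.

(c) *For $x\ge y+d+1$, we have $v>0$.* The second bracket is positive. The first is at least

$$\sum_{n=0}^{d}\arg(y-x+n+i\eta)\ge\frac{(d+1)\pi}2,$$

and $Q$ has fewer than $d$ zeros.

**The saddle point.** The function $\Psi$ has a pole at the right end of $I$. If $x_*\le-1$, it also has one at the left end. Otherwise $x_*=-\tfrac12$ and $d=2N_1$. In that case, with $\psi=\Gamma'/\Gamma$,

$$L'(-\tfrac12)=\psi(\tfrac12)-\psi(y+\tfrac12)+\psi(b-\tfrac12)-\psi(d+\tfrac32)-\frac{Q'(-\tfrac12)}{Q(-\tfrac12)}<0.$$

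In both cases $\Psi$ attains its minimum over $I$ at an interior point $x_0$.

**The path.** Near $x_0$ we have $L(z)-L(x_0)\sim c(z-x_0)^r$, with $c>0$ and $r$ even. So a curve $z(\tau)$ enters $D$ from $x_0$, at angle $\pi/r$, along which

$$L(z(\tau))=L(x_0)-\tau,\qquad\tau\ge0.$$

Near any point of $D$, the function $L$ is a constant plus a power of a conformal coordinate. The curve can therefore be continued through any point of $D$ that it approaches, choosing any descending branch at a critical point. Continued as far as possible, it is piecewise analytic and eventually leaves every compact subset of $D$.

After leaving $x_0$, the curve cannot approach the boundary of $D$. Facts (a) and (b) exclude the vertical side and the regular real points outside $I$. On $I$, at its end points and at the poles, $|\Psi|\ge\Psi(x_0)$, which excludes those too. By (c), the curve stays in the strip $x_*<x<y+d+1$. Hence $\eta(\tau)\to\infty$. Stirling's formula shows that $\Psi$ decays exponentially in this strip. So $\tau$ ranges over all of $[0,\infty)$, and $e^{-\tau}\eta(\tau)\to0$.

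**The integral.** By conjugate symmetry,

$$\pi\,y!\,w(y)=\operatorname{Im}\int_{-1/2}^{-1/2+i\infty}\Psi(z)\,dz.$$

Cauchy's theorem replaces this path by the real segment from $-\tfrac12$ to $x_0$, followed by the curve. The segment contributes nothing to the imaginary part. Integrating by parts along the curve gives

$$\pi\,y!\,w(y)=\Psi(x_0)\int_0^\infty e^{-\tau}\,d\eta(\tau)=\Psi(x_0)\int_0^\infty e^{-\tau}\eta(\tau)\,d\tau>0.$$

## Appendix C: The estimate with no overlap

Here $d=N_B$ and $d+b=N_A+1$. The estimate in Result 4 is

$$W_j=\frac{(j+1)(j+b)}{d-j}\quad(j<d),\qquad W_d=\lambda(d+1)(d+b).$$

Define $m_0=1$ and $m_{j+1}=W_jm_j$, so that

$$m_j=\frac{j!\,\Gamma(j+b)\,(d-j)!}{\Gamma(b)\,d!}\qquad(j\le d).$$

Below, $G_\alpha$ denotes a gamma variable with shape $\alpha$ and unit scale. All the variables in a product or ratio are independent.

**Admissibility.** The Gauss–Laguerre rule with $r\ge n+1$ nodes has positive nodes $t_i$ and positive weights $c_i$, with $\sum c_it_i^l=l!$ for $0\le l\le d$. Let $\mathcal L_r$ be the Laguerre polynomial, with $\mathcal L_r(0)=1$. Applying the rule to the polynomial $(1-\mathcal L_r(t))/t$ gives

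$$\sum_i\frac{c_i}{t_i}=\sum_{l=1}^r\binom rl\frac{(-1)^{l-1}}l=H_r.$$

Since $H_r\to\infty$, a mixture of two such rules has $\sum c_i/t_i=\lambda$ for any given $\lambda\ge H_{n+1}$.

Let $T=t_i$ with probability $c_it_i^d/d!$, and let $V$ be Poisson with random mean $G_1G_b/T$. Then $E(V)_j=m_j$ for $j\le d+1$. The prior proportional to $g(y)P(V=y)$ has all moments finite, and its posterior mean is $m_{j+1}/m_j=W_j$ for every $j$. Averaging the excess error over this prior, as in Section 3.2, proves admissibility.

**Inadmissibility.** Define a linear functional on polynomials of degree at most $d+1$ by $\Lambda[(y)_j]=m_j$. It suffices to find a monic polynomial $f$ of degree $d+1$ that is nonnegative on the nonnegative integers and has $\Lambda[f]<0$.

To see this, put $f_1=f-\Lambda[f]$. This polynomial is strictly positive on those integers and lies in the kernel of $\Lambda$. The $d+1$ polynomials $(y)_{j+1}-W_j(y)_j$ form a basis of the kernel, so for some numbers $h_j$,

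$$f_1(y)=\sum_{j=0}^d s_jh_j\,(y)_j\,(y-j-W_j).$$

The excess error of $W+th$ over $W$ is

$$\frac{t^2\sum_js_jh_j^2(y)_j-2t\,f_1(y)}{g(y)}.$$

The sum has lower degree than $f_1$. For small $t>0$, the excess is therefore negative for every integer $y\ge0$.

To construct $f$, let $\epsilon=d+1-2n\in\{0,1\}$, $\alpha=1+\epsilon$ and $\beta=b+\epsilon$. A Poisson variable with random mean $G_\alpha G_\beta/G_\nu$ has factorial moments

$$M_i(\nu)=\frac{\Gamma(\alpha+i)\Gamma(\beta+i)\Gamma(\nu-i)}{\Gamma(\alpha)\Gamma(\beta)\Gamma(\nu)},\qquad i<\nu,$$

and $m_{i+\epsilon}=m_\epsilon M_i(2n)$ for $i<2n$.

For $\nu>2n$, the monic orthogonal polynomial $P_\nu$ of degree $n$ for this distribution is a Hahn polynomial. Its mean square is $M_{2n}(\nu)\rho(\nu)$, where

$$\rho(\nu)=\frac{n!\,(\nu+\alpha-1)_n\,(\nu+\beta-1)_n}{(2n+\alpha-1)_n\,(2n+\beta-1)_n\,(\nu-n)_n}.$$

This mean square is the product of the first $n$ monic recurrence coefficients in Koekoek, Lesky and Swarttouw (2010, Section 9.5), with their $(N,\alpha,\beta)$ set to $(-\alpha,\ \beta-1,\ -\nu-\beta)$. The substitution is valid because the identity is rational in the parameters.

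The coefficients of $P_\nu$ depend only on moments of order below $2n$, and the Hankel matrix that determines them is positive definite at $\nu=2n$. So $P_\nu$ has a limit $P$ as $\nu\downarrow2n$. Take

$$f(y)=(y)_\epsilon\,P(y-\epsilon)^2.$$

We have $\rho(2n)=1$ and $M_{2n}(\nu)=M_{2n-1}(\nu)\,(d+1)(d+b)/(\nu-2n)$. Therefore

$$\Lambda[f]=m_{d+1}+m_\epsilon\lim_{\nu\downarrow2n}M_{2n}(\nu)\{\rho(\nu)-1\}=m_d\,(d+1)(d+b)\,\{\lambda+\rho'(2n)\}.$$

Finally, since $\alpha,\beta\ge1$,

$$\rho'(2n)=\sum_{i=n}^{2n-1}\left(\frac1{\alpha+i}+\frac1{\beta+i}\right)-H_n<2\log2-H_n.$$

Hence $\Lambda[f]<0$ whenever $\lambda\le H_n-2\log2$, which completes the proof of Result 4.
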